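# The Value of a Snapshot: Tight Bounds for Finding Cliques with Temporal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A community of $k$ members in an $n$-vertex network forms a clique, one member per step, while the other edges arrive at random steps. A snapshot lists the edges added in one step. Loewenthal introduced this model and asked how much temporal information an efficient algorithm needs. We answer this question for snapshots, when $k=\lceil n^\alpha\rceil$ and both $\alpha$ and the number $s$ of snapshots are fixed.

Let $m=n/k^s$ with $s\ge1$. In every graph, $s$ snapshots suffice to find a clique of size $k^2/(k+O(m\log^2 n))$ in randomized polynomial time. When $s\alpha<1$, no efficient algorithm achieves size $\max\{n^\varepsilon,\ k^2/(k+mn^{-\varepsilon})\}$ for a fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Worst-case graphs therefore have three thresholds. A clique of polynomial size becomes available at $k\approx n^{1/(s+2)}$, a clique of size $(1-o(1))k$ at $k\approx n^{1/(s+1)}$, and a clique of size $k$ at $k\approx n^{1/s}$.

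In a random graph, the whole community can be recovered already at $k=\Omega(n^{1/(s+2)})$. This exponent is optimal if the planted clique conjecture holds at some constant edge density below $1/2$.

## 1 Introduction

### 1.1 Motivation - how many snapshots are needed?

The history of a network can reveal structure that is hard to find in its final form. Loewenthal [Loe14] demonstrated this for a clique whose members join one at a time.

With all time stamps, her algorithm finds the clique in an arbitrary graph in time $n^{O(\log_k n)}$, for $k=\Omega(\log n)$. For random graphs she also studied snapshots. One snapshot suffices if $k\ge cn^{1/3}\ln n$ for a large constant $c$, and $O(\log n)$ snapshots suffice if $k=n^\alpha$. That work gives no lower bound on the number of snapshots, and it does not treat snapshot queries in worst-case graphs.

We determine what each additional snapshot is worth in both kinds of graphs. The answer is governed by $m=n/k^s$, which bounds the expected number of outsiders that behave like members in the first $s$ steps. Snapshots start to help when $m$ drops below $k^2$, although such outsiders may still far outnumber the members. The same threshold applies to worst-case graphs and to random graphs.

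### 1.2 Maximum-Clique, Hidden Clique and side information

For every fixed $\eta>0$, approximating Maximum-Clique in $h$-vertex graphs within a factor $h^{1-\eta}$ is NP-hard. This is a theorem of Zuckerman [Zuc07], building on Håstad [Hås99].

Let $G(N,\rho,\kappa)$ denote a random graph of edge density $\rho$ with a clique planted on $\kappa$ random vertices [Jer92, Kuč95]. For every fixed $c>0$, a polynomial-time algorithm of Alon, Krivelevich and Sudakov [AKS98] finds the clique of $G(N,\frac12,\kappa)$ with probability $1-o(1)$ whenever $\kappa\ge c\sqrt N$. Polynomially smaller cliques are conjectured to be hard to find at every constant density (see [HWX15, BBH18]).

**Hypothesis PC($\rho$).** For every fixed $0<\zeta<\frac12$, no randomized polynomial-time algorithm finds the planted clique of $G(N,\rho,\lceil N^\zeta\rceil)$ with probability $1-o(1)$.

The closest algorithmic work concerns noisy predictions. Braverman, Dharangutte, Shah and Wang [BDSW24] are given, for each vertex, a prediction of its membership in a maximum independent set, correct with probability $\frac12+\varepsilon$. They discard vertices that conflict with too many predicted members and then choose greedily. If the optimum is $k$ and the maximum degree is $\Delta$, this gives size $\Omega(\varepsilon k/\sqrt{\Delta\log n})$.

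We use their test. In our setting a single application yields about $k/\sqrt m$, the square root of the right answer, so a different algorithm is needed around it. Hardness in the presence of predictions was shown for Max 3-Lin and Max 4-Lin in [GMM24], under stronger complexity assumptions than ours.

### 1.3 The model - clique with snapshots

Both graph models are taken from [Loe14]. A graph $G=(V,E)$ on $n$ vertices contains a clique $K=\{w_1,\dots,w_k\}$. We call its vertices *members* and the other vertices *outsiders*. Every edge has a time stamp $\tau(e)\in[k]$, and the snapshot of step $t$ is $E_t=\{e:\tau(e)=t\}$.

- In the **worst-case model**, $G$ and the ordered clique are arbitrary. Edges inside $K$ have $\tau(w_iw_j)=\min\{i,j\}$. All other edges have independent uniform stamps.
- In the **hidden clique model**, $G$ is distributed as $G(n,\frac12,k)$. Random edges appear at a constant rate, and at step $t$ the vertex $w_t$ receives all its missing edges to $K$. Section 3.1 gives the details.

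An algorithm receives $G$ and $k$, and may query $s$ snapshots adaptively. A worst-case graph may have many large cliques, so there we measure the size of the output clique, which need not lie in $K$.

Unless stated otherwise, $0<\alpha<1$ and $s$ are constants, $n$ is large, and
$$k=\lceil n^\alpha\rceil,\qquad m=n/k^s .$$
We ignore the exponentially small errors that arise from sampling explicit distributions with fair coins.

### 1.4 Our results

#### 1.4.1 The worst-case model

**Theorem 1.1.** Fix $s\ge1$. There are a constant $C$ and a randomized algorithm with running time $n^{s+O(1)}$ such that the following holds for every instance of the worst-case model. Given $G$ and $E_1,\dots,E_s$, with probability at least $1-1/n$ the algorithm outputs a clique of size at least
$$\frac{k^2}{k+Cm\log^2 n}.$$
If $m\le\ln n$, the clique has size at least $k$.

**Theorem 1.2.** Fix $s\ge0$ with $s\alpha<1$, and fix $\varepsilon,c>0$. Suppose that a randomized polynomial-time algorithm makes $s$ adaptive snapshot queries and, on every sufficiently large instance of the worst-case model, outputs with probability at least $n^{-c}$ a clique of size at least
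$$\max\Big\{n^\varepsilon,\ \frac{k^2}{k+mn^{-\varepsilon}}\Big\}.$$
Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For $m\gg k$, the two theorems determine the exponent of the achievable clique size. For $m\ll k$, they determine the exponent of its shortfall from $k$.

#### 1.4.2 Hidden clique model

**Theorem 1.3.** Fix $s\ge1$, $c>0$ and $0<\beta<1$. Let $k$ be any integer with $cn^{1/(s+2)}\le k\le\sqrt n$. Given $G$, any $s$ distinct steps that are at most $\beta k$, and their snapshots, one can find $K$ in polynomial time with probability $1-o(1)$.

**Theorem 1.4.** Fix $s\ge0$, $\alpha<1/(s+2)$ and $c>0$. Assume PC($\rho$) for some rational $0<\rho<\frac12$. Then no randomized polynomial-time algorithm with $s$ adaptive snapshot queries finds $K$ with probability at least $n^{-c}$ for all large $n$.

Theorem 1.3 is a direct extension of the one-snapshot algorithm of [Loe14]. In Theorem 1.4 the density $\rho$ may be arbitrarily close to $\frac12$, but our proof does not cover $\rho=\frac12$.

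The table summarizes the four theorems when $\alpha<\frac12$ and $1/\alpha$ is not an integer. Here $a=\lceil1/\alpha\rceil$. The impossibility statements hold for every fixed $\varepsilon>0$, under the assumptions of Theorems 1.2 and 1.4.

| Snapshots | Worst case: achievable size | Worst case: unachievable size | Hidden clique |
|---|---|---|---|
| at most $a-3$ | | $n^\varepsilon$ | hard |
| $a-2$ | $\Omega(k^2/(m\log^2n))$ | $n^{\varepsilon}k^2/m$ | $K$ is found |
| $a-1$ | $k-O(m\log^2n)$ | $k-mn^{-\varepsilon}$ | $K$ is found |
| at least $a$ | $k$ | | $K$ is found |

For example, take a worst-case graph with $k=n^{0.3}$. One snapshot does not yield a clique of polynomial size. Two yield size about $n^{0.2}$, three yield about $k-n^{0.1}$, and four yield $k$.

## 2 Worst-case graphs with snapshot queries

### 2.1 Preliminary observations

Let $Z$ be a sum of independent indicators. We use the Chernoff bounds
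$$\Pr[Z\ge \mathbb EZ+x]\le e^{-x^2/(2\mathbb EZ+x)},\qquad \Pr[Z\le \mathbb EZ-x]\le e^{-x^2/(2\mathbb EZ)},$$
as well as $\Pr[Z\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EZ$.

As in [Loe14], we enumerate candidates for the first members. For an ordered clique $\sigma=(v_1,\dots,v_s)$, let $W_\sigma$ be its common neighborhood in $G$. Call $u\in W_\sigma$ *marked* if $v_iu\in E_i$ for all $i\le s$.

**Observation 2.1.** For $\sigma=(w_1,\dots,w_s)$, the vertices $w_{s+1},\dots,w_k$ are all marked. Every other vertex of $W_\sigma$ is marked independently with probability $k^{-s}$.

Indeed, the mark of an outsider depends on $s$ uniform stamps, and different outsiders use different edges.

### 2.2 Upper bound

The main step is to find a large clique when most marks are false.

**Proposition 2.2.** Let $G$ have at most $n$ vertices and a clique $K$ of any size $k$. Suppose that vertices are marked independently, members with probability $p_1$ and outsiders with probability $p_0<p_1$. Put $g=p_1-p_0$ and $M=\max\{p_0n,\ gk\}$. Given $G$, the marks and the parameters, a randomized polynomial-time algorithm outputs, with probability at least $1-1/n$, a clique of size
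$$\Omega\Big(\frac{g^2k^2}{M\log^2n}\Big).$$

In the model of [BDSW24], applying this to the complement graph gives an independent set of size $\Omega(\varepsilon^2k^2/(n\log^2n))$. This improves their guarantee when $\Delta\gg (n/\varepsilon k)^2\log^3n$.

*Proof of Proposition 2.2.* Algorithm PEEL maintains a clique $U$ and a set $X$ of candidates, each adjacent to all of $U$. For $v\in X$, let $F(v)$ be the set of vertices in the current $X\setminus\{v\}$ that are not adjacent to $v$. Adding $v$ to $U$ forces us to discard $F(v)$.

Suppose that $p_0|F(v)|\approx d$. Counting marks can certify that $F(v)$ contains only about $\sqrt d/g$ members. If $d$ is large, choosing $v$ may lose many members, but it also removes so many vertices that it can happen only about $M/d$ times. We therefore exhaust the vertices with large $F(v)$ first. This makes the next test more accurate, and we repeat. Each phase reads a fresh random part of the marks, so earlier choices do not bias its tests.

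Set
$$L=3\ln n,\qquad \theta=\frac1{16(1+\log_2n)},\qquad \lambda=\frac L\theta=\Theta(\log^2n),\qquad D=160^2\lambda\Big(\frac{M}{gk}\Big)^2 .$$
If $D>M$, then $g^2k^2/(M\lambda)<160^2$, and a single vertex is a valid output. Otherwise, let
$$J=\lfloor\log_2(M/D)\rfloor,\qquad d_j=M2^{-j},\qquad y_j=\sqrt{\theta d_jL}.$$
Then $D\le d_J<2D$. Since $gk\le M\le n$, we also have, for all $j\le J$,
$$(J+1)\theta\le\tfrac1{16},\qquad y_j\le\theta d_j/160,\qquad k\ge160^2\lambda. \tag{1}$$
The second inequality uses $d_j\ge D\ge160^2\lambda$, and the third uses $D\le M$.

**Algorithm PEEL**

1. Set $X\leftarrow V(G)$ and $U\leftarrow\emptyset$.
2. For $j=0,\dots,J$:
   - (a) Put each vertex of $X$ in a new set $B$ independently with probability $\theta$. Read the marks of $B$.
   - (b) For each $v\in X$, let $Z(v)$ be the number of marked vertices in $B\cap F(v)$. Say that $v$ *fails* if $Z(v)>\theta p_0|F(v)|+2y_j$.
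   - (c) Remove $B$ and all failing vertices from $X$.
   - (d) While there is $v\in X$ such that $j=J$ or $p_0|F(v)|>d_j/2$, add $v$ to $U$ and remove $F(v)\cup\{v\}$ from $X$.
3. Return $U$.

The algorithm runs in polynomial time and returns a clique. At the start of phase $j$, every $v\in X$ satisfies $p_0|F(v)|\le d_j$. For $j=0$ this follows from $p_0n\le M$, and for later phases it follows from step (d).

Let $\ell_j=4y_j/(\theta g)=4\sqrt{\lambda d_j}/g$, and note that $\ell_j\ge1$.

**Claim 2.3.** With probability at least $1-(J+1)n^{-2}$, the following holds in every phase $j$: no member fails, and every $v\in X$ with $|K\cap F(v)|\ge\ell_j$ fails.

*Proof of Claim 2.3.* Condition on the execution before phase $j$. Every vertex whose mark was read has been removed from $X$, so the marks in $X$ still have their original product distribution. Hence $Z(v)$ is a sum of independent indicators with
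$$\mathbb EZ(v)=\theta p_0|F(v)|+x\le\theta d_j+x,\qquad\text{where } x=\theta g|K\cap F(v)|.$$

For a member we have $x=0$. By (1), it fails with probability at most
$$\exp\Big(-\frac{4y_j^2}{2\theta d_j+2y_j}\Big)\le e^{-L}.$$

If $|K\cap F(v)|\ge\ell_j$, then $x\ge4y_j$. Such a vertex passes only if $Z(v)\le\mathbb EZ(v)-x/2$. This has probability at most
$$\exp\Big(-\frac{x^2}{8(\theta d_j+x)}\Big)\le\exp\Big(-\frac{16y_j^2}{8(\theta d_j+4y_j)}\Big)\le e^{-L}.$$
A union bound over vertices and phases proves the claim. ∎

Assume that the event of the claim holds. We count the members lost before step (d) of phase $J$.

First consider the sets $B$, and toss all their coins in advance. By (1), the number of members that ever enter such a set is dominated by $\mathrm{Bin}(k,\frac1{16})$. It exceeds $k/4$ with probability at most $e^{-k/10}\le n^{-3}$.

Next consider step (d). Each choice in phase $j$ removes at most $\ell_j+1\le2\ell_j$ members, because $F(v)$ only shrinks after the test. For $j<J$, the removed sets $F(v)$ are disjoint and satisfy $p_0|F(v)|>d_j/2$, so there are at most $2M/d_j$ choices. Since $d_j\ge2^{J-j}D$, the total loss is at most
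$$\sum_{j<J}\frac{4M\ell_j}{d_j}=\frac{16M}{g}\sum_{j<J}\sqrt{\frac{\lambda}{d_j}}\le\frac{40M}{g}\sqrt{\frac\lambda D}=\frac k4 .$$

Thus, with probability at least $1-1/n$, at least $k/2$ members remain when step (d) of phase $J$ begins. This step empties $X$, so
$$|U|\ge\frac{k}{4\ell_J}\ge\frac{gk}{16\sqrt{2\lambda D}}\ge\frac{g^2k^2}{4000\,\lambda M}.\qquad∎$$

*Proof of Theorem 1.1.* For every ordered $s$-clique $\sigma$, we look for a clique in $W_\sigma$ as described below and add $\sigma$ to it. We return the largest clique obtained.

It suffices to analyze $\sigma=(w_1,\dots,w_s)$. Let $S$ be the set of marked vertices, and let $R=S\setminus K$. Then $R$ is a vertex cover of the complement of $G[S]$. By Observation 2.1, $|R|\le6\max\{m,\ln n\}$ with probability at least $1-n^{-4}$.

*Case $m\le\ln n$.* Branching on uncovered edges to depth $6\ln n$ finds a minimum vertex cover of the complement of $G[S]$ in polynomial time. The remaining vertices, together with $\sigma$, form a clique of size at least $k$.

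*Case $\ln n<m\le k/12$.* Delete the endpoints of a maximal matching in the complement of $G[S]$. The matching has at most $|R|$ edges. We obtain a clique of size at least
$$s+|S|-2|R|=k-|R|\ge k-6m\ge\frac{k^2}{k+12m}.$$

*Case $m>k/12$.* Apply Proposition 2.2 to $G[W_\sigma]$ with clique size $k-s$, $p_1=1$ and $p_0=k^{-s}$. Here $g\ge\frac12$ and $M\le12m$, so the clique has size $\Omega(k^2/(m\log^2n))$. ∎

### 2.3 Lower bound

We join $r$ small instances of Maximum-Clique and replace each vertex by a cloud of twins. The snapshots may reveal a great deal about the whole graph, but they reveal little about any one instance. We can therefore simulate them without a solution to that instance, provided that solutions to the others are given as advice.

**Lemma 2.4.** Let $A$ be a randomized polynomial-time algorithm with $s$ adaptive snapshot queries. Let $h,\kappa,\gamma,r$ be positive integers with $\kappa\le h$ and
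$$rh\kappa k^s\le n-k, \tag{2}$$
and put $z=\max\{0,k-r\kappa\}$. Suppose that on every $n$-vertex instance, $A$ finds a clique of size greater than $z+r\gamma$ with probability at least $n^{-c}$. Then there is a circuit of size $n^{O(1)}$ that finds a clique of size greater than $\gamma$ in every $h$-vertex graph containing a $\kappa$-clique. The exponent depends only on $A$, $s$ and $c$.

*Proof of Lemma 2.4.* Let $\mathcal H$ be the set of graphs on $[h]$ that contain a $\kappa$-clique. For each $H\in\mathcal H$, fix an ordered $\kappa$-clique $C(H)$.

**The instance.** Given $H_1,\dots,H_r\in\mathcal H$, construct $G$ as follows.

- Block $j$ has an independent set of $b=\kappa k^s$ vertices, called a *cloud*, for each vertex of $H_j$. Two of its clouds are completely joined if the corresponding vertices are adjacent in $H_j$, and have no edges between them otherwise.
- Different blocks are completely joined.
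- There are $z$ extra vertices, adjacent to each other and to all blocks.
- Isolated vertices bring the total to $n$. This is possible by (2).

For $j\in[r]$ and $i\in[\kappa]$ with $l=(j-1)\kappa+i\le k-z$, choose $w_l$ uniformly from the cloud in block $j$ of the $i$-th vertex of $C(H_j)$. We say that the index $l$ belongs to block $j$. The last $z$ members are the extra vertices.

A clique of size greater than $z+r\gamma$ has more than $\gamma$ vertices in some block $j$. These vertices lie in different clouds, so they give a clique of size greater than $\gamma$ in $H_j$. We call this *success in block $j$*.

We may assume that $A$ queries exactly $s$ distinct steps. For an $s$-set $T\subseteq[k]$, let $A_T$ receive the snapshots of $T$, run $A$, and give up if $A$ queries a step outside $T$. There are at most $rk^s\le n$ pairs $(j,T)$, and
$$\sum_{j,T}\Pr[A_T\text{ succeeds in block }j]\ge n^{-c}. \tag{3}$$

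**Hiding one block.** Fix the graphs, $j$ and $T$. Let $I$ be the set of indices that belong to block $j$ and are not in $T$. Write $x=(w_l)_{l\in I}$ and $y=(w_l)_{l\notin I}$. For fixed $y$, define two distributions of $(E_t)_{t\in T}$.

- $P_y$ is the true distribution, with $x$ random.
- $Q_y$ gives the stamp $\min\{l,l'\}$ to $w_lw_{l'}$ for $l,l'\notin I$, and independent uniform stamps to all other edges.

**Claim 2.5.** Let $c_s=\exp(e^{2s})$. Every function $\varphi$ of the snapshots with values in $[0,1]$ satisfies $(\mathbb E_{P_y}\varphi)^2\le c_s\,\mathbb E_{Q_y}\varphi$.

*Proof of Claim 2.5.* Define the *symbol* of an edge to be its stamp if the stamp is in $T$, and $*$ otherwise. The symbols carry the same information as the snapshots. Under $Q_y$, the symbols that are not fixed are independent. Each equals a given $t\in T$ with probability $1/k$, and equals $*$ with probability $1-s/k$.

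Let $\Omega_x$ be the event that all edges of $K$ with an endpoint in $x$ have the symbols prescribed by the model. Given $x$, the true distribution is $Q_y$ conditioned on $\Omega_x$. Hence the likelihood ratio $\Lambda=P_y/Q_y$ satisfies
$$\mathbb E_{Q_y}\Lambda^2=\mathbb E_{x,x'}\frac{Q_y(\Omega_x\cap\Omega_{x'})}{Q_y(\Omega_x)\,Q_y(\Omega_{x'})},$$
where $x'$ is an independent copy of $x$. The fraction is at most the product, over the edges constrained by both events, of the reciprocal probabilities of their prescribed symbols.

Different indices use different clouds. So every edge constrained by both events has an endpoint $x_l=x'_l$ with $l\in I$. Such a vertex lies on at most $k$ constrained edges. Since $l\notin T$, only its edges to the vertices $w_t$ with $t\in T$ can have a prescribed symbol other than $*$. Each index with $x_l=x_l'$ therefore contributes a factor of at most
$$k^s(1-s/k)^{-k}\le k^se^{2s}.$$
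These coincidences are independent, and each has probability $1/b$. Thus
$$\mathbb E_{Q_y}\Lambda^2\le(1+k^se^{2s}/b)^{\kappa}\le c_s .$$
The claim follows from the Cauchy–Schwarz inequality and $\varphi^2\le\varphi$. ∎

The following algorithm takes as advice $j$, $T$, and the pairs $(H_i,C(H_i))$ for $i\ne j$. It does not use $C(H)$.

**Algorithm SIMULATE($H$)**

1. Construct $G$ with $H_j=H$.
2. Choose the members outside block $j$ as in the construction.
3. For each index $t\in T$ that belongs to block $j$, choose $w_t$ uniformly from $V(G)$. Give up unless the chosen vertices $y$ are distinct and form a clique.
4. Draw snapshots from $Q_y$ and run $A_T$. If it succeeds in block $j$, return the corresponding clique of $H$.

Every $y$ is chosen with at least $n^{-s}$ times its true probability. By Claim 2.5 and Jensen's inequality,
$$\Pr[\text{SIMULATE succeeds}]\ge\frac{\Pr[A_T\text{ succeeds in block }j]^2}{c_s\,n^{s}}. \tag{4}$$

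**Choosing the advice.** We use a covering argument of the kind in [Adl78, Ko83]. Put $\delta=n^{-2c-2-s}/c_s$. Let $\mathcal U\subseteq\mathcal H$ be nonempty, and draw $H_1,\dots,H_r$ independently and uniformly from $\mathcal U$.

By (3), some pair $(j,T)$ has average success probability at least $n^{-c-1}$. By (4) and Jensen's inequality, SIMULATE then has average success probability at least $\delta$. Fix the graphs $H_i$, $i\ne j$, so that this remains true. With the resulting advice, at least a $\delta/2$ fraction of the graphs in $\mathcal U$ are solved with probability at least $\delta/2$.

Start with $\mathcal U=\mathcal H$, remove these graphs, and repeat. Since $|\mathcal H|\le2^{h^2}$, no graph remains after $\lceil2h^2/\delta\rceil$ rounds.

Now run SIMULATE $\lceil2h^2/\delta\rceil$ times with each of the advice strings. For each $H\in\mathcal H$, all runs fail with probability at most $e^{-h^2}$. By a union bound, one choice of the random coins works for all of $\mathcal H$. Hard-wiring the coins and the advice gives the circuit. ∎

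*Proof of Theorem 1.2.* Put $\mu=1-s\alpha>0$, so that $m=\Theta(n^\mu)$ and $m\le n^\mu$. Let $\eta>0$ be a small constant, specified below. For large $h$, put $\kappa=\lceil h^{1-\eta}\rceil$ and $\gamma=\lfloor h^\eta\rfloor$.

It suffices to choose $n=h^{O(1)}$ and $r$ such that (2) holds and $z+r\gamma$ is smaller than the size promised by the algorithm. Lemma 2.4 then gives polynomial-size circuits that find a clique of size greater than $h^\eta$ whenever a $\kappa$-clique exists. If none exists, a single vertex is an $h^{1-\eta}$-approximation. In both cases we approximate Maximum-Clique within $h^{1-\eta}$, and [Zuc07] gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Case $\mu>\alpha$.* Let $\psi=\max\{0,2\alpha-\mu\}$, which is less than $\alpha$. The promised size is $\Omega(n^{\min\{\alpha,\psi+\varepsilon\}})$. Choose $\eta$ with $3\eta<\min\{\alpha-\psi,\varepsilon\}$, and set
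$$x=\alpha-\psi-\eta,\qquad n=\lceil h^{1/x}\rceil,\qquad r=\lceil k/\kappa\rceil .$$
Then $\kappa\le h\le k$, so $k\le r\kappa\le2k$ and $z=0$. Since $x\le\mu-\alpha-\eta$,
$$rh\kappa k^s\le2hk^{s+1}=O(n^{x+\alpha+1-\mu})=O(n^{1-\eta}),$$
which gives (2). Finally, $r\gamma\le2kh^{2\eta-1}=O(n^{\psi+3\eta})$, which is smaller than the promised size.

*Case $\mu\le\alpha$.* Choose $\eta$ with $3\eta<\min\{\mu,\varepsilon\}$, and set
$$n=\lceil h^{1/\eta}\rceil,\qquad r=\lfloor m/(2h\kappa)\rfloor .$$
Since $h\kappa=o(m)$, we have $r=\Theta(m/(h\kappa))$. The left side of (2) is at most $n/2$, so (2) holds. Also $r\kappa\le m\le k$, and therefore
$$z+r\gamma=k-r(\kappa-\gamma)=k-\Omega(mn^{-\eta})<k-mn^{-\varepsilon}\le\frac{k^2}{k+mn^{-\varepsilon}}.\qquad∎$$

## 3 Hidden clique problem with snapshot queries

### 3.1 The model

The tuple $(w_1,\dots,w_k)$ of distinct vertices is uniformly random. Let $p=1-2^{-1/k}$. Each pair $e$ of vertices has an independent geometric time $\xi_e$, with $\Pr[\xi_e=t]=p(1-p)^{t-1}$ for $t\ge1$.

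- A pair $e=w_iw_j$ is an edge with stamp $\min\{\xi_e,i,j\}$.
- Any other pair is an edge with stamp $\xi_e$ if $\xi_e\le k$, and is a non-edge otherwise.

We have $(1-p)^k=\frac12$ and $\frac1{2k}\le p\le\frac1k$. We also use the standard fact that, at constant density, a planted clique of polynomial size is the only clique of its size with probability $1-o(1)$.

### 3.2 Upper bound

*Proof of Theorem 1.3.* Let $t_1<\dots<t_s\le\beta k$ be the given steps.

**Algorithm INTERSECT**

1. For every tuple $(v_1,\dots,v_s)$, compute $S=\{u: v_iu\in E_{t_i}\text{ for all }i\}$.
2. Run the algorithm of [AKS98] on a random relabeling of $G[S]$, trying every clique size.
3. Extend each output by all vertices adjacent to the whole of it. If the result is a $k$-clique, return it.

Consider the tuple $(w_{t_1},\dots,w_{t_s})$, and let $K_0=S\cap K$. Each member with index greater than $t_s$ lies in $S$ independently with probability $\prod_i(1-p)^{t_i-1}\ge2^{-s}$. Each outsider lies in $S$ independently with probability at most $k^{-s}$. Since $n/k^s=O(k^2)$, with probability $1-o(1)$ we have $|K_0|=\Omega(k)$ and $|S|=O(k^2)$.

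The set $S$ is determined by the pairs that touch the tuple. Conditioned on these pairs and on $K$, the relabeled graph $G[S]$ is distributed as $G(|S|,\frac12,|K_0|)$. Thus step 2 finds $K_0$ with probability $1-o(1)$.

The set $K_0$ depends only on the ordered clique and the stamps inside it. So the probability that $|K_0|=\Omega(k)$ and some outsider is adjacent to all of $K_0$ is at most $n2^{-\Omega(k)}$. Hence step 3 produces $K$ with probability $1-o(1)$. By uniqueness, no other $k$-clique is returned. ∎

### 3.3 Lower bound

We embed a planted clique instance on about $n/k^s$ vertices so that all its vertices look like members to the $s$ members that act in the queried steps. The reduction succeeds with inverse polynomial probability. The following lemma, proved in Appendix A, shows that this is enough. It uses the embedding method of Hirahara and Shimizu [HS24].

**Lemma 3.1.** Let $\kappa<N_0\le N$. Suppose that an algorithm $B$ treats the vertices of its input symmetrically and finds the planted clique of $G(N,\rho,\kappa)$ with probability at least $\delta$. Given $H_0\sim G(N_0,\rho,\kappa)$, add $N-N_0$ vertices, make each new pair an edge independently with probability $\rho$, and run $B$. With probability at least
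$$1-\sqrt{2(N_0/N)\ln(1/\delta)}$$
over $H_0$ and its clique, this procedure finds the clique with probability at least $\delta/2$.

*Proof of Theorem 1.4.* Suppose that $A$ finds $K$ with probability at least $n^{-c}$. Define $A_T$ as in Section 2.3. For some $s$-set $T$, the algorithm $A_T$ finds $K$ with probability at least $n^{-c}k^{-s}$. Call the members $w_t$ with $t\in T$ *special*, and let $\kappa=k-s$.

**Distributions of symbols.** The symbol of a pair is its stamp if the stamp is in $T$. It is $*$ for any other edge and $0$ for a non-edge. The input of $A_T$ is equivalent to the list of all symbols.

A pair not inside $K$ has a distribution $Q$ with
$$Q(0)=\tfrac12,\qquad Q(t)\ge\tfrac1{4k}\ \ (t\in T),\qquad Q(*)\ge\tfrac12-\tfrac sk\ge\rho .$$
The last inequality holds for large $n$, and it is the only place where we need $\rho<\frac12$.

Let $P_i$ be the distribution for a pair of members whose smaller index is $i$. For $i\notin T$, it gives mass $Q(t)$ to each $t\in T$ with $t<i$, and its remaining mass to $*$. Consequently,
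$$\rho P_i\le Q\quad\text{pointwise, for } i\notin T. \tag{5}$$

Define the *period* of an index $i\notin T$ to be $|\{t\in T:t<i\}|\in\{0,\dots,s\}$. The distribution $P_i$ depends only on the period $j$ of $i$, and we write it as $P^{(j)}$. Let $\pi_j$ be the fraction of $[k]\setminus T$ that has period $j$. Empty periods are ignored.

The *profile* of a non-special vertex is the vector of symbols of its $s$ pairs with the special vertices. For an outsider, the profile has distribution $Q^{\otimes s}$. For $w_i$, it has distribution $\bigotimes_{t\in T}P_{\min\{t,i\}}$. This depends only on the period $j$ of $i$, and we call it $R_j$.

Let $q=\frac12(4k)^{-s}$. Every profile has probability at least $2q$ under $Q^{\otimes s}$, so there is a distribution $R'$ such that
$$Q^{\otimes s}=q\sum_j\pi_jR_j+(1-q)R' .$$
We may therefore generate the profile of each outsider as follows. With probability $q$ it is a *decoy*, which draws a period $j\sim\pi$ and then a profile from $R_j$. Otherwise it is a *filler*, which draws a profile from $R'$.

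Let $N$ be $\kappa$ plus the number of decoys. Then $N\ge qn/4$, except with probability $e^{-\Omega(qn)}$, and $qn=n^{\Omega(1)}$. So there is a value $N\ge qn/4$ conditioned on which $A_T$ succeeds with probability at least $\frac12n^{-c}k^{-s}$. Fix this value.

**Algorithm $B_{T,N}(H)$**, for a graph $H$ on $N$ vertices

1. Add $s$ special vertices and $n-N-s$ fillers.
2. Give each vertex $v$ of $H$ an independent period $j(v)\sim\pi$ and a profile from $R_{j(v)}$. Give each filler a profile from $R'$.
3. For each pair $uv$ of vertices of $H$, let $P=P^{(\min\{j(u),j(v)\})}$. Draw its symbol from $P$ if $uv\in E(H)$, and from $(Q-\rho P)/(1-\rho)$ otherwise. The latter is a distribution by (5).
4. Draw the symbol of each special pair $w_tw_{t'}$ from $P_{\min\{t,t'\}}$. Draw all remaining symbols from $Q$.
5. Relabel the vertices at random, run $A_T$, and return the part of its output that lies in $H$.

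**Success probability.** Let $H\sim G(N,\rho,\kappa)$. Given its planted set and the periods, the symbols drawn in step 3 are independent. They have distribution $P^{(\min\{j(u),j(v)\})}$ inside the planted set and $Q$ elsewhere.

Let $\mathcal E$ be the event that exactly $\kappa\pi_j$ planted vertices receive period $j$, for every $j$. Conditioned on $\mathcal E$, the constructed instance has exactly the distribution of the hidden clique model conditioned on $N$. The planted vertices of $H$ are the non-special members, and its other vertices are the decoys.

The count vector $(\kappa\pi_j)_j$ is a mode of its multinomial distribution, and there are at most $(k+1)^{s+1}$ count vectors. Thus $\Pr[\mathcal E]\ge(k+1)^{-s-1}$, and $B_{T,N}$ finds the planted clique with probability at least
$$\delta=\tfrac12n^{-c}k^{-s}(k+1)^{-s-1}.$$

**Contradicting the hypothesis.** Since $1/\alpha-s>2$, we can fix $\zeta<\frac12$ with $\zeta(1/\alpha-s)>1$. Let $H_0\sim G(N_0,\rho,\kappa)$ with $\kappa=\lceil N_0^\zeta\rceil$. Put $k=\kappa+s$, and take the least $n$ with $\lceil n^\alpha\rceil=k$. Then $n=N_0^{O(1)}$, and
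$$qn/4=\Theta(k^{1/\alpha-s})\ge N_0^{1+\Omega(1)} .$$

For every $T$ and every $N$ between $qn/4$ and $n-s$, run the procedure of Lemma 3.1 with $B_{T,N}$, repeating it $\lceil n/\delta\rceil$ times. Return any $\kappa$-clique of $H_0$ that is found. This takes polynomial time.

For the pair $(T,N)$ fixed above, $(N_0/N)\ln(1/\delta)=o(1)$. By Lemma 3.1 and uniqueness, we return the planted clique with probability $1-o(1)$. This contradicts PC($\rho$). ∎

## A Additional proof for Section 3

*Proof of Lemma 3.1.* By symmetry, assume that the planted set is $[\kappa]$. Let $x$ record the adjacencies of the pairs of $[N]$ that are not inside $[\kappa]$, and let $\Pi$ be its product distribution. Let $f(x)$ be the success probability of $B$, and put $\delta_0=\mathbb E_\Pi f\ge\delta$. The distribution $\nu=f\,\Pi/\delta_0$ has relative entropy
$$\mathrm{KL}(\nu\|\Pi)\le\ln(1/\delta).$$

Order the coordinates. The chain rule gives $\mathrm{KL}(\nu\|\Pi)=\sum_ea_e$, where $a_e\ge0$ is the expected divergence of coordinate $e$ given all earlier coordinates. Since $\Pi$ is a product, convexity shows that conditioning on fewer coordinates cannot increase this term. Hence the marginal of $\nu$ on any set $Y$ of coordinates has divergence at most $\sum_{e\in Y}a_e$.

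Choose a uniformly random $N_0$-set of vertices containing $[\kappa]$, and let $Y$ be the set of coordinates inside it. Each coordinate lies in $Y$ with probability at most $N_0/N$. By symmetry, all such vertex sets give the same divergence. So the marginal on $[N_0]$ has divergence at most $(N_0/N)\ln(1/\delta)$.

The density of this marginal with respect to the distribution of $H_0$ is $f_0/\delta_0$, where $f_0(H_0)$ is the success probability of the procedure in the lemma. The total variation distance between the two is therefore at least $\frac12\Pr[f_0<\delta_0/2]$. Pinsker's inequality gives
$$\Pr[f_0<\delta/2]\le\sqrt{2(N_0/N)\ln(1/\delta)}.\qquad∎$$
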